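# Learning Elliptical Distributions with an Unknown Profile from Truncated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the center and shape of a $d$-dimensional elliptical distribution when samples are observed only inside an arbitrary set, given by a membership oracle. Efficient algorithms are known for Gaussians and for certain exponential families of known form. We give one for unimodal elliptical distributions whose radial profile is unknown, and which need not have any finite moment. We first show that the profile must be assumed to decay somewhere. Under such an assumption, we prove that a simple stochastic update reaches accuracy $\epsilon$ in polynomial time from $O(d^2/\epsilon^2)$ samples, which is optimal already for untruncated Gaussians. For multivariate Student, Cauchy and Laplace distributions, the hidden factor is polynomial in the inverse survival probability.

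## 1 Introduction

Data are often recorded only when they fall in some survival set, because of an instrument's range or an eligibility rule. Correcting for this truncation is an old statistical problem, and in the last decade it has received algorithms that are efficient in high dimension. These algorithms, however, must be told the exact form of the underlying density.

Here we consider the standard semiparametric extension of the Gaussian model, namely elliptical distributions $P$ on $\mathbb R^d$, with density

$$p(\mathbf x)=h(q(\mathbf x)),\qquad q(\mathbf x)=(\mathbf x-\boldsymbol\mu)^\top\Sigma^{-1}(\mathbf x-\boldsymbol\mu).\tag{1}$$

The center $\boldsymbol\mu$, the matrix $\Sigma\succ0$ and the *profile* $h:(0,\infty)\to[0,\infty)$ are all unknown. We observe samples from $P$ conditioned on a measurable set $S$, and may ask whether a given point lies in $S$. The goal is to recover $\boldsymbol\mu$ and the *shape*, meaning $\Sigma$ up to a scalar (which can always be absorbed into $h$). These determine the principal axes of the untruncated population, as well as the regression coefficients of each coordinate on the others.

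For the Gaussian profile, the problem was solved by Daskalakis, Gouleakis, Tzamos and Zampetakis [2]. Their method and its extensions rely on a negative log-likelihood that is convex in natural parameters, on sampling from the current model, and on empirical moments for initialization. None of these is available for Eq. (1). We are not aware of a polynomial-time guarantee under arbitrary truncation even for a Student distribution with known degrees of freedom. This leaves open whether efficient truncated estimation needs a known parametric family with light tails. We show that it does not:

- In Sec. 3, we show that unimodality alone is insufficient. If the profile is flat, the center may be unidentifiable even when $P(S)$ is a constant. If it decays slowly, many samples are required.
- In Sec. 4, we describe an update that never refers to $h$. It rotates a sample slightly along the current estimate of its level ellipsoid, and uses the pair only if the rotated point is also in $S$. Our key result is that the expected update points toward the true parameters, however irregular $S$ is.
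- In Sec. 5, we give an initialization that needs no moments and no bounds on $\boldsymbol\mu$ or $\Sigma$. Together these yield a polynomial-time algorithm with sample complexity $\mathrm{poly}(K)\cdot d^2/\epsilon^2$, where $K$ quantifies our assumption (Thm. 5.3). For Gaussian, Laplace and all Student distributions with at least one degree of freedom, $K$ is polynomial in $1/P(S)$ and independent of $d$.

### 1.1 Related Work

Daskalakis et al. [2] learn a Gaussian from $\tilde O(d^2/\epsilon^2)$ truncated samples when $P(S)$ is a constant. They also show that for an arbitrary set, estimation is impossible without the oracle. Lee, Wibisono and Zampetakis [14] extend the algorithm to log-concave exponential families, and Karatapanis, Kontonis and Tzamos [10] make the dependence on $1/P(S)$ polynomial. These are the results closest to ours. They cover some non-elliptical models and recover the entire density, but they require a known exponential family. We retain both the rate $d^2/\epsilon^2$ and the polynomial dependence on $1/P(S)$ in a model with an unknown function and possibly no mean.

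Another line of work removes the oracle for structured sets, with Gaussian or exponential-family data [11, 13, 15, 22]. Truncated regression with Gaussian noise is studied in [3, 12]. Smooth nonparametric log-densities can be extrapolated by polynomial approximation [4], at a cost that is not polynomial in $d$ and $1/\epsilon$ jointly. Truncated score matching [16] needs a parametric density and a weight function vanishing on the boundary of $S$.

Without truncation, Tyler's estimator recovers the shape of a centered elliptical distribution regardless of the profile [20, 6], and Novikov [17] tolerates a small fraction of corruptions. These methods use the uniformity of the whitened sample directions, which truncation destroys.

Several of our ingredients have earlier sources. Keeping a sample only if a symmetric counterpart would also have been observed is the idea of the trimmed regression estimators of Powell [18] and Honoré and Powell [8], who treat a scalar response truncated at a threshold. Comparing the statistics of a sample and of a perturbed copy resembles contrastive divergence [7]. Monotonicity of an unknown link is exploited by the Isotron [9]. To lower bound the correlation of the update with the parameter error, we write it as the integral of a nonnegative function and discard all but a favorable region, as Yehudai and Shamir [21] do for a single neuron. The use of polynomial anti-concentration to handle an arbitrary set follows [2].

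## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, and $C,C_0,C_1,\ldots$ are positive universal constants. For a symmetric matrix $M$, we write $M^\circ=M-\frac{\operatorname{tr}M}{d}I$. Pairs consisting of a symmetric matrix and a vector carry the Euclidean norm $\|(M,\mathbf m)\|^2=\|M\|_F^2+\|\mathbf m\|^2$. We write $P_S$ for $P$ conditioned on $S$.

**Error.** We use the affine-invariant error

$$\mathrm{err}(\hat{\boldsymbol\mu},\hat\Sigma;\boldsymbol\mu,\Sigma)=\|\Sigma^{-1/2}(\hat{\boldsymbol\mu}-\boldsymbol\mu)\|+\inf_{a>0}\|a\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F .$$

This is the criterion of [2], modulo the unidentifiable scale.

**Computation.** We work with real arithmetic, and treat elementary functions, eigendecompositions, and Gaussian and uniform sampling as exact.

**Two standard facts.** Let $B_t=\{q\le t\}$, and let $U_t$ be the uniform distribution on $B_t$. If $h$ is non-increasing, the superlevel sets of $p$ are such ellipsoids up to null sets. The layer-cake formula then gives a probability measure $\pi$ on $(0,\infty)$ with

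$$P=\int U_t\,\pi(dt).\tag{2}$$

Second, by Carbery and Wright [1, Theorem 8], every log-concave distribution and every nonzero polynomial $f$ of degree at most $2$ satisfy

$$\Pr\big(|f|\le u\,(\mathbb Ef^2)^{1/2}\big)\le C\sqrt u\qquad\text{for all }u>0.\tag{3}$$

We apply this only to the distributions $U_t$.

## 3 The Profile Must Decay Somewhere

One might hope that a non-increasing profile and a set of constant mass are enough. The following example rules this out.

**Theorem 3.1.** *Let $0\le\gamma\le1/d$ and $h(t)\propto e^{-\gamma t}\mathbf 1(t\le d)$. Let $P^\pm$ have profile $h$, $\Sigma=I$ and centers $\pm\mathbf e_1/2$. There is a set $S$ with $P^\pm(S)\ge1/66$ such that distinguishing $P^+_S$ from $P^-_S$ with probability $2/3$ takes $\Omega(1/\gamma^2)$ samples. For $\gamma=0$, the two truncated distributions coincide.*

*Proof.* Let $S$ be the intersection of the two supports. By symmetry, $P^+(S)=P^-(S)$. If $\mathbf y$ is uniform on the centered ball of radius $\sqrt d$, then $\mathbb Ey_1^2\in[1/2,1]$ and $\mathbb Ey_1^4\le3(\mathbb Ey_1^2)^2$. The Paley–Zygmund inequality gives $\Pr(y_1\ge1/2)\ge1/24$, and on this event $\mathbf y-\mathbf e_1/2\in S$. The density of $P^-$ is within a factor $e$ of uniform, so $P^-(S)\ge1/(24e)\ge1/66$.

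On $S$, the likelihood ratio is $e^{2\gamma x_1}$. Hence the truncated densities are $\bar p(\mathbf x)(1\pm\tanh(\gamma x_1))$, where $\bar p$ is their average. The two Kullback–Leibler divergences sum to

$$4\gamma\,\mathbb E_{\bar p}[x_1\tanh(\gamma x_1)]\le4\gamma^2\,\mathbb E_{\bar p}x_1^2=O(\gamma^2).$$

The last step holds because each truncated density is at most $66e$ times the uniform density on its ball. Pinsker's inequality for product measures finishes the proof. $\square$

## 4 Rotating a Sample Reveals the Direction of the Target

In view of Thm. 3.1, we require the profile to decay on some range of radii that $S$ reaches.

**Assumption 4.1.** *For a known $K\ge2$, and a suitable scaling of $\Sigma$:*

1. *$h$ is non-increasing.*
2. *$P_S(d/K\le q\le d)\ge1-10^{-5}$.*
3. *There is an interval $\mathcal I\subseteq[d/K,d]$ such that $P(S\cap\{q\in\mathcal I\})\ge1/K$, and $h(t')\le e^{-(t'-t)/K}h(t)$ for all $t<t'$ in $\mathcal I$.*

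The second condition sets the scale of $\Sigma$ and bounds the ratio of two quantiles of the observed radius. It says nothing about the tails beyond them. The third is a lower bound on the decay rate, and allows $h$ to be discontinuous. If $h$ has a continuous negative derivative and $P(S)>0$, the assumption holds for some finite $K$. For Gaussian scale mixtures, $K$ does not depend on the dimension:

**Lemma 4.2.** *Let $P$ be the law of $\boldsymbol\mu+\tau\Sigma_0^{1/2}\mathbf z$, where $\mathbf z\sim\mathcal N(0,I)$ and $\tau>0$ are independent. Suppose $P(S)\ge\alpha$, let $\eta=10^{-6}\alpha$, and suppose $\Pr(\tau\notin[\tau_0,\tau_1])\le\eta$ for some $0<\tau_0\le\tau_1$. Then Assumption 4.1 holds with $\Sigma=(\tau_1^2/\eta)\Sigma_0$ and $K=e\tau_1^2/(\eta^2\tau_0^2)$. In particular, $K=O(\alpha^{-5})$ suffices for Gaussian, Laplace, and all Student distributions with $\nu\ge1$ degrees of freedom.*

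For the rest of this section we work in coordinates in which the parameters are roughly known. Sec. 5 shows how to find them. For $L\ge2$, define the compact convex set

$$\mathcal W=\big\{(A,\mathbf b):\ \operatorname{tr}A=d,\ \ L^{-1}I\preceq A\preceq LI,\ \ \|A-I\|_F\le L,\ \ \|\mathbf b\|\le L\big\}.$$

The target is $\mathbf v=(A_*,\mathbf b_*)=(\Sigma^{-1},\Sigma^{-1}\boldsymbol\mu)$. We call the problem *$L$-normalized* if $\mathbf v\in\mathcal W$, $h$ is non-increasing, and some interval $\mathcal I\subseteq[d/L,Ld]$ satisfies the two inequalities of Assumption 4.1(3) with $L$ in place of $K$.

Let $\phi(\mathbf x)=(\mathbf x\mathbf x^\top,-2\mathbf x)$ and $S_0=S\cap\{\|\mathbf x\|\le2L^2\sqrt d\}$. Let $J_0$ be block diagonal with $\lfloor d/2\rfloor$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and a final zero if $d$ is odd. Given $\mathbf w=(A,\mathbf b)\in\mathcal W$ and an angle $\theta\in(0,1]$, we form a random direction $\mathbf g(\mathbf w)$ as follows.

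- Draw independently $\mathbf x\sim P_S$, a uniformly random orthogonal matrix $O$, and $s_1,s_2$ uniform on $[0,\theta]$. Set $J=OJ_0O^\top$ and $s=s_1-s_2$.
- With $\mathbf c=A^{-1}\mathbf b$, compute $\mathbf x'=\Phi_s(\mathbf x):=\mathbf c+A^{-1/2}e^{sJ}A^{1/2}(\mathbf x-\mathbf c)$.
- Return $\mathbf g(\mathbf w)=\mathbf 1(\mathbf x,\mathbf x'\in S_0)\,\big(\phi(\mathbf x)-\phi(\mathbf x')\big)$.

This takes one sample and one oracle query. The following is our key technical result.

**Theorem 4.3.** *There are universal constants $C_1,C_2$ such that the following holds for $\theta=L^{-C_1}$ and $\lambda=L^{-C_2}$. If the problem is $L$-normalized, then for every $\mathbf w\in\mathcal W$,*

$$\langle\mathbb E\,\mathbf g(\mathbf w),\mathbf w-\mathbf v\rangle\ge\lambda\|\mathbf w-\mathbf v\|^2 .$$

Note that $\lambda$ depends neither on $d$ nor on the geometry of $S$. The proof is in Appendix A, and rests on three observations.

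1. The map $\Phi_s$ preserves volume and the quadratic $\langle\mathbf w,\phi(\cdot)\rangle$. The inner product is therefore a positive multiple of the integral of $(p(\mathbf x)-p(\mathbf x'))(q(\mathbf x')-q(\mathbf x))$ over surviving pairs. Since $h$ is non-increasing, no pair contributes a negative amount.
2. Many pairs survive. One fixed rotation might move $S$ entirely off itself. But $s$ is a difference of two independent angles, so the volume of surviving pairs is the integral of a square, and Cauchy–Schwarz bounds it from below. A small $\theta$ keeps this bound polynomial.
3. For most surviving pairs, $|q(\mathbf x')-q(\mathbf x)|$ is not much smaller than $\|\mathbf w-\mathbf v\|$. Indeed, this difference is a quadratic polynomial in $\mathbf x$, so Eq. (3) applies on each layer of Eq. (2), even when $P$ is far from log-concave.

## 5 Convergence at the Optimal Rate

We first need to reach normalized coordinates. Whitening by the empirical covariance is unsafe, since $P_S$ may have no moments. Our remedy is to truncate further. For a spherical vector of large norm $R$, the chance that four given coordinates are all bounded decays like $R^{-4}$. Restricting four coordinates thus gives the whole vector a finite fourth moment.

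Formally, let $k=\min\{d,4\}$ and $\psi(\mathbf x)=(1,x_1,\ldots,x_k)$. The initialization is:

- Draw $999$ samples $\mathbf x_i\sim P_S$. Set $\Gamma=\sum_i\psi(\mathbf x_i)\psi(\mathbf x_i)^\top$ and $Z=\{\mathbf x:\psi(\mathbf x)^\top\Gamma^{-1}\psi(\mathbf x)\le1\}$.
- Draw $n_0$ fresh samples and keep those in $Z$. Change coordinates affinely so that they have empirical mean $\mathbf 0$ and covariance $I$. (If their covariance is singular, leave the coordinates unchanged.)

**Lemma 5.1.** *There is a universal $C_0$ such that under Assumption 4.1, with $n_0=\lceil K^{C_0}d^2\rceil$ and $L=K^{C_0}$, the following holds with probability at least $0.9$. In the new coordinates, after multiplying $\Sigma$ by a scalar in $[1/L,L]$, the problem is $L$-normalized.*

We then start from $\mathbf w_0=(I,\mathbf 0)$ and iterate

$$\mathbf w_{i+1}=\Pi_{\mathcal W}\Big(\mathbf w_i-\frac{\mathbf g(\mathbf w_i)}{\lambda(i+2)}\Big),\tag{4}$$

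where $\Pi_{\mathcal W}$ is the Euclidean projection. This projection takes polynomial time. It rescales $\mathbf b$ if necessary, keeps the eigenvectors of $A$, and, by the KKT conditions, applies to the eigenvalues an increasing affine map clipped to $[1/L,L]$. That map can be found by trying the $O(d^2)$ clipping patterns.

**Lemma 5.2.** *If the problem is $L$-normalized, then $\mathbb E\|\mathbf w_T-\mathbf v\|^2\le\dfrac{256L^8d^2}{\lambda^2(T+1)}$ for all $T\ge0$.*

Writing $\mathbf w_T=(A,\mathbf b)$, we output $(A^{-1}\mathbf b,A^{-1})$, mapped back to the original coordinates. Independent repetitions give our main result.

**Theorem 5.3.** *Suppose Assumption 4.1 holds, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm which, given $K,\epsilon,\delta$, uses*

$$n\le K^{C}\,\frac{d^2}{\epsilon^2}\,\log\frac1\delta$$

*samples from $P_S$, at most $n$ membership queries and $n\cdot\mathrm{poly}(d,\log(1/\delta))$ time. With probability at least $1-\delta$, its output satisfies $\mathrm{err}(\hat{\boldsymbol\mu},\hat\Sigma;\boldsymbol\mu,\Sigma)\le\epsilon$.*

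The proofs are in Appendix B. By Lemma 4.2, one algorithm, given only a lower bound $\alpha$ on $P(S)$, handles Gaussian, Laplace, Student and Cauchy data with $\mathrm{poly}(1/\alpha)\,d^2/\epsilon^2$ samples, without being told which it faces.

**Remark 5.4 (Optimality).** The dependence on $d$ and $\epsilon$ cannot be improved, even for Gaussians with $S=\mathbb R^d$. In that case, given an estimate with error $\epsilon$, averaging $(\mathbf x-\hat{\boldsymbol\mu})^\top\hat\Sigma^{-1}(\mathbf x-\hat{\boldsymbol\mu})/d$ over $O(1/\epsilon^2)$ fresh samples finds the missing scale to relative error $O(\epsilon/\sqrt d)$. This learns the Gaussian to total variation $O(\epsilon)$, which requires $\Omega(d^2/\epsilon^2)$ samples [5]. Some polynomial dependence on $K$ is also needed, since the instances of Thm. 3.1 with $\gamma>0$ satisfy Assumption 4.1 with $K=O(1/\gamma)$. The exponent of $K$ in our proof is large, and we have not tried to optimize it.

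We do not estimate $h$, which is in general unidentifiable at radii that $S$ avoids. Two questions remain open: whether monotonicity can be dropped outside $\mathcal I$, and whether the oracle can be removed for structured sets, as it can for Gaussians.

## References

[1] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Research Letters*, 2001.

[2] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

[3] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Computationally and statistically efficient truncated regression. *COLT*, 2019.

[4] C. Daskalakis, V. Kontonis, C. Tzamos and M. Zampetakis. A statistical Taylor theorem and extrapolation of truncated densities. *COLT*, 2021.

[5] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic J. Statistics*, 2020.

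[6] C. Franks and A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*, 2020.

[7] G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

[8] B. Honoré and J. Powell. Pairwise difference estimators of censored and truncated regression models. *J. Econometrics*, 1994.

[9] A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.

[10] K. Karatapanis, V. Kontonis and C. Tzamos. Oracle efficient truncated statistics. *ICLR*, 2025.

[11] V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.

[12] A. Kouridakis, A. Mehrotra, A. Kalavasis and C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

[13] J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.

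[14] J. Lee, A. Wibisono and M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.

[15] H. Liu, D. N. Sridharan, D. Steurer and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.

[16] S. Liu, T. Kanamori and D. Williams. Estimating density models with truncation boundaries using score matching. *JMLR*, 2022.

[17] G. Novikov. Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564, 2025.

[18] J. Powell. Symmetrically trimmed least squares estimation for Tobit models. *Econometrica*, 1986.

[19] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[20] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.

[21] G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. *COLT*, 2020.

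[22] A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

## A Proofs from Sec. 4

### A.1 Gaussian Scale Mixtures

*Proof of Lemma 4.2.* For a chi-squared variable with $m$ degrees of freedom and $u\in(0,1)$, the Markov and Chernoff bounds give

$$\Pr(\chi_m^2>m/u)\le u,\qquad\Pr(\chi_m^2<um)\le(eu)^{m/2}.\tag{5}$$

Rescale $\tau$ and $\Sigma_0$ so that $\tau_1^2=\eta$ and $\Sigma_0=\Sigma$. Then $q=\tau^2\|\mathbf z\|^2$. Outside an event of probability $3\eta$, we have $\tau\in[\tau_0,\tau_1]$ and $\eta d/e\le\|\mathbf z\|^2\le d/\eta$, and hence $q\in[d/K,d]$. Since $3\eta/\alpha\le10^{-5}$, condition 2 holds.

The profile $h(t)\propto\mathbb E[\tau^{-d}e^{-t/(2\tau^2)}]$ is decreasing and log-convex. Therefore

$$\ell(t):=-h'(t)/h(t)=\mathbb E\big[1/(2\tau^2)\mid q=t\big]$$

is non-increasing. By Markov's inequality, $\Pr(\tau>\tau_1\mid q)\le1/2$ with probability at least $1-2\eta$, and in that case $\ell(q)\ge1/(4\eta)\ge1$. The set $\mathcal I=[d/K,d]\cap\{\ell\ge1\}$ is an interval, and $P(S\cap\{q\in\mathcal I\})\ge\alpha-5\eta\ge1/K$. This gives condition 3.

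For a Gaussian, $\tau$ is constant. For a Laplace distribution, $\tau^2\propto\chi_2^2$, and for a Student distribution, $\tau^2=\nu/\chi_\nu^2$. In each case, Eq. (5) allows $\tau_1^2/\tau_0^2=O(\eta^{-3})$. $\square$

### A.2 The Effect of a Rotation

In the rest of Appendix A, $a\lesssim b$ means $a\le L^Cb$ for a universal $C$. Since $L\ge2$, this absorbs numerical factors. Fix $\mathbf w=(A,\mathbf b)\in\mathcal W$, and let

$$r=\|\mathbf w-\mathbf v\|\le3L,\qquad\Delta_s(\mathbf x)=q(\Phi_s(\mathbf x))-q(\mathbf x).$$

**Lemma A.1.** *If $E$ is symmetric with trace zero, and $H$ has all singular values in $[1/L,L]$, then $\|E\|_F\le2L^6\|(H^\top EH)^\circ\|_F$.*

*Proof.* Let $\Lambda=(HH^\top)^{-1}$, whose eigenvalues lie in $[L^{-2},L^2]$. For some scalar $a$ we have $(H^\top EH)^\circ=H^\top(E-a\Lambda)H$. So $u:=\|E-a\Lambda\|_F\le L^2\|(H^\top EH)^\circ\|_F$. Also, $|a|d/L^2\le|\operatorname{tr}(E-a\Lambda)|\le\sqrt d\,u$. Thus $\|E\|_F\le u+|a|L^2\sqrt d\le(1+L^4)u$. $\square$

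**Lemma A.2.** *For every $J$, all $t\ge d/L$ and all $|s|\le1$,*

$$(\mathbb E_{U_t}\Delta_s^2)^{1/2}\lesssim|s|\,t/d.\tag{6}$$

*Moreover, with probability at least $1/12$ over $J$, for all such $t$ and $s$,*

$$(\mathbb E_{U_t}\Delta_s^2)^{1/2}\gtrsim|s|\,r.\tag{7}$$

*Proof.* **Coordinates.** Put $\mathbf z=A^{1/2}(\mathbf x-\mathbf c)$, so that $\Phi_s$ acts as $\mathbf z\mapsto e^{sJ}\mathbf z$. Up to an additive constant, $q=\|\mathbf z\|^2+\mathbf z^\top M\mathbf z+2\mathbf m^\top\mathbf z$, where

$$M=A^{-1/2}(A_*-A)A^{-1/2},\qquad\mathbf m=A^{-1/2}\big((A_*-A)\mathbf c+\mathbf b-\mathbf b_*\big).$$

Both $\|\mathbf c\|$ and $\|\boldsymbol\mu\|$ are at most $L^2$. Since $A_*-A$ has trace zero, Lemma A.1 gives $\|A_*-A\|_F\lesssim\|M^\circ\|_F$. Also, $\mathbf b-\mathbf b_*=A^{1/2}\mathbf m-(A_*-A)\mathbf c$. Therefore

$$r\lesssim\|(M^\circ,\mathbf m)\|\le\|(M,\mathbf m)\|\lesssim r.\tag{8}$$

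In these coordinates, $\Delta_s=\mathbf z^\top N\mathbf z+2\mathbf n^\top\mathbf z$, with

$$N=e^{-sJ}Me^{sJ}-M,\qquad\mathbf n=e^{-sJ}\mathbf m-\mathbf m,\qquad\operatorname{tr}N=0.$$

**The coefficients.** We have $(N,\mathbf n)=(e^{s\mathcal J}-\mathrm{Id})(M^\circ,\mathbf m)$, where $\mathcal J(M,\mathbf m)=(MJ-JM,-J\mathbf m)$. This operator is skew-adjoint and has norm at most $2$. Since $|u|/2\le|e^{iu}-1|\le|u|$ for $|u|\le2$, diagonalizing $\mathcal J$ gives

$$\tfrac12|s|\,\|\mathcal J(M^\circ,\mathbf m)\|\le\|(N,\mathbf n)\|\le2|s|\,\|(M^\circ,\mathbf m)\|.\tag{9}$$

Let $d'=2\lfloor d/2\rfloor=\|J\|_F^2$. The law of $J$ is invariant under orthogonal conjugation. So $\mathbb E\|J\mathbf m\|^2=\frac{d'}{d}\|\mathbf m\|^2\ge\frac23\|\mathbf m\|^2$, and in any orthonormal basis $\mathbb EJ_{ij}^2=\frac{d'}{d(d-1)}\ge\frac1d$ for $i\ne j$. In a basis that diagonalizes $M$,

$$\mathbb E\|MJ-JM\|_F^2=\sum_{i,j}(M_{ii}-M_{jj})^2\,\mathbb EJ_{ij}^2\ge2\|M^\circ\|_F^2 .$$

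Thus, for $r>0$, the ratio $\|\mathcal J(M^\circ,\mathbf m)\|^2/\|(M^\circ,\mathbf m)\|^2$ lies in $[0,4]$ and has mean at least $2/3$. It is therefore at least $1/3$ with probability at least $1/12$. By Eqs. (8) and (9), $\|(N,\mathbf n)\|\gtrsim|s|r$ on this event, while $\|(N,\mathbf n)\|\lesssim|s|$ always.

**The second moment.** Let $\sigma^2=t/(d+2)\ge1/(2L)$. It remains to show that

$$\|(N,\mathbf n)\|\lesssim(\mathbb E_{U_t}\Delta_s^2)^{1/2}\lesssim\sigma^2\|(N,\mathbf n)\|.\tag{10}$$

Under $U_t$ we have $\mathbf z=\mathbf z_0+H\mathbf y$, where $\mathbf y$ is uniform on the centered ball of radius $\sqrt t$, $\mathbf z_0=A^{1/2}(\boldsymbol\mu-\mathbf c)$ and $H=A^{1/2}A_*^{-1/2}$. Here $\|\mathbf z_0\|\lesssim1$, and $H$ has singular values in $[1/L,L]$. Then $\Delta_s=\mathbf y^\top N_1\mathbf y+2\mathbf n_1^\top\mathbf y+a_1$, where

$$N_1=H^\top NH,\qquad\mathbf n_1=H^\top(N\mathbf z_0+\mathbf n),\qquad a_1=\mathbf z_0^\top N\mathbf z_0+2\mathbf n^\top\mathbf z_0 .$$

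The odd moments of $\mathbf y$ vanish, $\mathbb E\mathbf y\mathbf y^\top=\sigma^2I$, and $\mathbb E(\mathbf y^\top N_1\mathbf y)^2=\sigma^4\frac{d+2}{d+4}\big((\operatorname{tr}N_1)^2+2\|N_1\|_F^2\big)$. Hence $\mathbb E\Delta_s=\sigma^2\operatorname{tr}N_1+a_1$, and

$$\operatorname{Var}\Delta_s=2\sigma^4\,\frac{(d+2)\|N_1\|_F^2-(\operatorname{tr}N_1)^2}{d+4}+4\sigma^2\|\mathbf n_1\|^2 .$$

The first term lies between $\sigma^4\|N_1^\circ\|_F^2$ and $2\sigma^4\|N_1\|_F^2$.

By Lemma A.1, $\|N\|_F\lesssim\|N_1^\circ\|_F$. Also, $\|\mathbf n\|\le L\|\mathbf n_1\|+\|N\|_F\|\mathbf z_0\|$. As $\sigma\gtrsim1$, this proves the lower bound in Eq. (10).

For the upper bound, only $\operatorname{tr}N_1$ could introduce a dependence on $d$. But $HH^\top=(I+M)^{-1}$, so $\|HH^\top-I\|_F\le L^2\|M\|_F\lesssim1$. Since $\operatorname{tr}N=0$,

$$|\operatorname{tr}N_1|=|\operatorname{tr}(N(HH^\top-I))|\lesssim\|N\|_F .$$

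Each of $\|N_1\|_F$, $\|\mathbf n_1\|$ and $|a_1|$ is $\lesssim\|(N,\mathbf n)\|$, and $\max\{1,\sigma\}\lesssim\sigma^2$. The upper bound follows. $\square$

### A.3 Many Pairs Survive

By Eq. (6) and Markov's inequality, $U_t(|\Delta_s|>t/d)\lesssim s^2$. We fix $C_1$ so that, with $\theta=L^{-C_1}$,

$$U_t(|\Delta_s|>t/d)\le\frac1{4L}\qquad\text{for all }J,\ \ t\ge d/L,\ \ |s|\le\theta.\tag{11}$$

The next proof uses the Cauchy–Schwarz argument behind Khintchine's recurrence theorem.

**Lemma A.3.** *Fix $J$ and $t\ge d/L$, and let $G$ be any measurable set with $U_t(G)\ge1/(2L)$. Then*

$$\Pr_{\mathbf x\sim U_t,\ s}\big(\mathbf x\in G,\ \Phi_s(\mathbf x)\in G\big)\ge\frac1{32L^2}.$$

*Proof.* Let $G_t=G\cap B_t$, $B'=B_{t+t/d}$ and $f(\mathbf x)=\Pr_{s_1}(\Phi_{s_1}(\mathbf x)\in G_t)$. The maps $\Phi_s$ preserve volume and satisfy $\Phi_s\circ\Phi_{s'}=\Phi_{s+s'}$. By Eq. (11),

$$\int_{B'}f=\mathbb E_{s_1}\operatorname{vol}\{\mathbf x\in G_t:\Phi_{-s_1}(\mathbf x)\in B'\}\ge\Big(\frac1{2L}-\frac1{4L}\Big)\operatorname{vol}B_t .$$

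Moreover, $\operatorname{vol}B'=(1+1/d)^{d/2}\operatorname{vol}B_t\le2\operatorname{vol}B_t$. Therefore

$$\mathbb E_{s_1,s_2}\operatorname{vol}\{\mathbf x\in G_t:\Phi_{s_1-s_2}(\mathbf x)\in G_t\}=\int f^2\ge\frac{(\int_{B'}f)^2}{\operatorname{vol}B'}\ge\frac{\operatorname{vol}B_t}{32L^2}.\qquad\square$$

### A.4 Proof of Thm. 4.3

The claim is trivial for $r=0$, so assume $r>0$. The function $\langle\mathbf w,\phi(\mathbf x)\rangle=\|\mathbf z\|^2-\mathbf c^\top A\mathbf c$ is invariant under $\Phi_s$, and $\langle\mathbf v,\phi(\mathbf x)\rangle$ differs from $q(\mathbf x)$ by a constant. Hence

$$\langle\mathbf g(\mathbf w),\mathbf w-\mathbf v\rangle=\mathbf 1(\mathbf x,\mathbf x'\in S_0)\,\Delta_s(\mathbf x).$$

So $\langle\mathbb E\mathbf g(\mathbf w),\mathbf w-\mathbf v\rangle=\mathbb E_JD_J/P(S)$, where

$$D_J=\mathbb E_s\int\mathbf 1(\mathbf x,\mathbf x'\in S_0)\,p(\mathbf x)\,(q(\mathbf x')-q(\mathbf x))\,d\mathbf x .$$

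This integral converges absolutely, since $S_0$ is bounded. The substitution $(\mathbf x,s)\mapsto(\Phi_s(\mathbf x),-s)$ preserves the product of Lebesgue measure and the law of $s$, and it exchanges $\mathbf x$ with $\mathbf x'$. Averaging the two resulting expressions gives

$$D_J=\frac12\,\mathbb E_s\int\mathbf 1(\mathbf x,\mathbf x'\in S_0)\,(p(\mathbf x)-p(\mathbf x'))(q(\mathbf x')-q(\mathbf x))\,d\mathbf x .$$

The integrand is nonnegative because $h$ is non-increasing. In particular, $D_J\ge0$ for every $J$.

Let $G=S\cap\{q\in\mathcal I\}$. Points of $G$ satisfy $\|\mathbf x\|\le L\sqrt d+L^2$, so $G\subseteq S_0$. When $\mathbf x,\mathbf x'\in G$, the decay of $h$ gives

$$|p(\mathbf x)-p(\mathbf x')|\ge\max\{p(\mathbf x),p(\mathbf x')\}\,\big(1-e^{-|\Delta_s(\mathbf x)|/L}\big).$$

Using $1-e^{-u}\ge u/2$ on $[0,1]$, we get for every $\zeta\in(0,1]$ that

$$D_J\ge\frac{\zeta^2}{4L}\Pr_{\mathbf x\sim P,\ s}\big(\mathbf x,\mathbf x'\in G,\ |\Delta_s(\mathbf x)|>\zeta\big).\tag{12}$$

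Call $t$ *heavy* if $U_t(G)\ge1/(2L)$. Since $P(G)\ge1/L$, Eq. (2) shows that the heavy values have $\pi$-measure at least $1/(2L)$. Each heavy $t$ is at least $d/L$, because $q\ge d/L$ on $G$.

Fix a $J$ for which Eq. (7) holds, and let $s_0=\theta/(256L^2)\gtrsim1$. The density of $s$ is at most $1/\theta$, so $\Pr(|s|<s_0)\le1/(128L^2)$. For $|s|\ge s_0$ and heavy $t$, Eq. (7) gives $(\mathbb E_{U_t}\Delta_s^2)^{1/2}\gtrsim r$. By Eq. (3), we can choose $\zeta=L^{-C}r\le1$, with $C$ universal, so that $U_t(|\Delta_s|\le\zeta)\le1/(128L^2)$ for all these $s$ and $t$.

By Lemma A.3, on each heavy layer the event in Eq. (12) therefore has probability at least

$$\frac1{32L^2}-\frac2{128L^2}=\frac1{64L^2}.$$

Integrating over $t$ gives $D_J\ge\zeta^2/(512L^4)\gtrsim r^2$. Such $J$ have probability at least $1/12$, all others contribute a nonnegative amount, and $P(S)\le1$. The theorem follows. $\square$

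## B Proofs from Sec. 5

In this appendix, $a\lesssim b$ means $a\le K^Cb$ for a universal $C$.

### B.1 Initialization

*Proof of Lemma 5.1.* We analyze the procedure in the coordinates $\mathbf y=\Sigma^{-1/2}(\mathbf x-\boldsymbol\mu)$. Under $P$, we have $\mathbf y=R\mathbf u$, where $R^2=q$ and $\mathbf u$ is an independent uniform unit vector. The vector $(x_1,\ldots,x_k)$ is an invertible affine function of $V\mathbf y$, for some fixed $k\times d$ matrix $V$ with orthonormal rows. The set $Z$ is unchanged by invertible linear maps of $\psi$, so we may take $\psi=(1,V\mathbf y)$. Recall that $P(S)\ge1/K$.

**The set $Z$.** The matrix $\Gamma$ is almost surely invertible. Add a further independent sample $\mathbf x$, and let $a=\psi(\mathbf x)^\top\Gamma^{-1}\psi(\mathbf x)$. By the Sherman–Morrison formula, its leverage score among all $1000$ samples is $a/(1+a)$. These scores are exchangeable and sum to $k+1\le5$, so $\Pr(a>1)\le0.01$. By Markov's inequality, $P_S(Z)\ge1/2$ with probability at least $0.98$.

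With probability at least $0.99$, all $999$ samples have $q\le d$. Also,

$$\mathbb E_{P_S}\big[\|V\mathbf y\|^2\mathbf 1(q\le d)\big]\le k/P(S)\le4K.$$

So with probability at least $0.98$, $\sum_i\|V\mathbf y_i\|^2\le\xi^2:=4\cdot10^5K$. Every point of $Z$ satisfies $\psi\psi^\top\preceq\Gamma$. Taking the trace of the lower $k\times k$ block gives $\|V\mathbf y\|\le\xi$ on $Z$.

Condition on a set $Z$ with both properties. Let $S_1=S\cap Z$ and $P_1=P_{S_1}$, so that $P(S_1)\ge1/(2K)$.

**Upper bounds on moments.** Let $\omega(R)=\Pr_{\mathbf u}(R\mathbf u\in S_1)$. We claim that

$$\omega(R)\le\min\{1,\ d^2\xi^4/R^4\}.\tag{13}$$

If $d\le4$, then $\omega(R)=0$ for $R>\xi$, which suffices. If $d\ge5$, then $\|V\mathbf u\|^2$ has the Beta density $b(b+1)\,u(1-u)^{b-1}$ with $b=(d-4)/2$. For $u\le1/d$ this is at most $d^2u/2$. Hence $\Pr(\|V\mathbf u\|^2\le u)\le d^2u^2$ for all $u>0$, and $u=\xi^2/R^2$ gives Eq. (13).

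It follows that $\mathbb E_{P_1}\|\mathbf y\|^4\le2K\,\mathbb E[R^4\omega(R)]\lesssim d^2$. Next, let $\mathbf e$ be a unit vector, and let $E$ be symmetric with trace zero and $\|E\|_F=1$. Then $\mathbb E(\mathbf e^\top\mathbf u)^2=1/d$ and $\mathbb E(\mathbf u^\top E\mathbf u)^2\le2/d^2$. Applying Cauchy–Schwarz on each sphere, and then Eq. (13),

$$|\mathbb E_{P_1}\mathbf e^\top\mathbf y|\le2K\,\mathbb E\frac{R\sqrt{\omega(R)}}{\sqrt d}\le2K\xi,\qquad|\mathbb E_{P_1}\mathbf y^\top E\mathbf y|\le2K\,\mathbb E\frac{R^2\sqrt{2\omega(R)}}{d}\le3K\xi^2 .$$

Let $\bar{\mathbf y}$ and $Q$ be the mean and covariance of $\mathbf y$ under $P_1$. The bounds above give

$$\|\bar{\mathbf y}\|\lesssim1,\qquad\|Q^\circ\|_F\lesssim1,\qquad\operatorname{tr}Q/d\lesssim1.\tag{14}$$

**A lower bound on the covariance.** Fix a unit vector $\mathbf e$, and let $f=\mathbf e^\top(\mathbf y-\bar{\mathbf y})$. In Eq. (2), only layers with $t\ge d/K$ give mass to $\{q\ge d/K\}$. On each of them, $\mathbb E_{U_t}f^2\ge t/(d+2)\ge1/(2K)$. By Eq. (3), there is $\zeta=K^{-C}$ with $P(|f|\le\zeta,\ q\ge d/K)\le1/(8K)$. Using Assumption 4.1(2),

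$$P_1(|f|\le\zeta)\le\tfrac14+2\cdot10^{-5}\le\tfrac12 .$$

Hence $Q\succeq(\zeta^2/2)I$.

**Sampling.** With probability at least $0.99$, at least $n_0/4$ fresh samples fall in $Z$. Given their number, they are i.i.d. from $P_1$. By the fourth moment bound, their empirical mean and second moment matrix have expected squared errors $\lesssim d^2/n_0$, in Euclidean and Frobenius norm respectively. So for $C_0$ large enough, with probability at least $0.95$, their empirical mean $\hat{\mathbf y}$ and covariance $\hat Q$ satisfy $\|\hat{\mathbf y}-\bar{\mathbf y}\|\le1$ and $\|\hat Q-Q\|_F\le\zeta^2/4$. Then Eq. (14) holds for $\hat{\mathbf y}$ and $\hat Q$, and every eigenvalue of $\hat Q$ is both $\gtrsim1$ and $\lesssim1$. These implicit constants do not depend on $C_0$. The failure probabilities sum to at most $0.1$.

**The new coordinates.** After whitening, $\Sigma^{-1}$ has the same eigenvalues as $\hat Q$, and $\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu=\|\hat{\mathbf y}\|^2$. Replace $\Sigma$ by $\rho\Sigma$, where $\rho=\operatorname{tr}\hat Q/d$ satisfies $1\lesssim\rho\lesssim1$. Now $\operatorname{tr}A_*=d$, and

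$$\|A_*-I\|_F=\|\hat Q^\circ\|_F/\rho\lesssim1,\qquad\|A_*\|,\ \|A_*^{-1}\|,\ \|\mathbf b_*\|\lesssim1 .$$

The interval $\mathcal I$ becomes $\mathcal I/\rho$, the decay rate becomes $\rho/K$, and probabilities are unchanged. So the problem is $K^{C_0}$-normalized for $C_0$ large enough. $\square$

### B.2 Convergence

*Proof of Lemma 5.2.* We use the standard recursion for step sizes of order $1/i$ (see, e.g., [19]). On $S_0$ we have $\|\phi(\mathbf x)\|\le8L^4d$, so $\|\mathbf g\|\le\beta:=16L^4d$. Let $a_i=\mathbb E\|\mathbf w_i-\mathbf v\|^2$. Projection onto $\mathcal W$ does not increase the distance to $\mathbf v\in\mathcal W$, so Thm. 4.3 gives

$$a_{i+1}\le\Big(1-\frac2{i+2}\Big)a_i+\frac{\beta^2}{\lambda^2(i+2)^2}.$$

Thm. 4.3 and Cauchy–Schwarz also give $a_0\le\beta^2/\lambda^2$. Since $\frac{i}{(i+1)(i+2)}+\frac1{(i+2)^2}\le\frac1{i+2}$, induction yields $a_i\le\beta^2/(\lambda^2(i+1))$. $\square$

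*Proof of Thm. 5.3.* Consider one run in which the initialization succeeds. Let $\mathbf w_T=(A,\mathbf b)$ and $\mathbf c=A^{-1}\mathbf b$. We have

$$\mathbf c-\boldsymbol\mu=A_*^{-1}\big((A_*-A)\mathbf c+\mathbf b-\mathbf b_*\big),\qquad A_*^{1/2}A^{-1}A_*^{1/2}-I=A_*^{1/2}A^{-1}(A_*-A)A_*^{-1/2}.$$

The error is affine invariant, and $\Sigma$ was rescaled by a factor in $[1/L,L]$. So the output has error $\lesssim\|\mathbf w_T-\mathbf v\|$, and it satisfies $L^{-3}\Sigma\preceq\hat\Sigma\preceq L^3\Sigma$.

Fix $\epsilon'\le1/2$. Call a run *good* if it satisfies this last condition and has error at most $\epsilon'$. By Lemmas 5.1 and 5.2 and Markov's inequality, some $T\lesssim d^2/\epsilon'^2$ makes a run good with probability at least $0.8$. Perform an odd number $O(\log(1/\delta))$ of independent runs. By Hoeffding's inequality, more than half are good with probability at least $1-\delta$. Define

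$$e_j=\mathrm{err}(\hat{\boldsymbol\mu}_j,\hat\Sigma_j;\boldsymbol\mu,\Sigma),\qquad e_{ij}=\mathrm{err}(\hat{\boldsymbol\mu}_j,\hat\Sigma_j;\hat{\boldsymbol\mu}_i,\hat\Sigma_i),$$

and output the run $j$ that minimizes the median of $e_{ij}$ over $i$.

If run $i$ is good, some multiple $\Sigma'$ of $\hat\Sigma_i$ has $\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le\epsilon'\le1/2$. The Frobenius norms relative to $\Sigma$ and to $\Sigma'$ then agree within a factor $2$. The Mahalanobis norms of $\Sigma$ and $\hat\Sigma_i$ agree within a factor $L^{3/2}$. By the triangle inequality, for every $j$,

$$e_{ij}\lesssim e_j+\epsilon',\qquad e_j\lesssim e_{ij}+\epsilon'.$$

By the first bound, every good $j$ has median $\lesssim\epsilon'$, and hence so does the selected $j$. Any two majorities intersect, so the selected $j$ has $e_{ij}\lesssim\epsilon'$ for some good $i$. The second bound then gives $e_j\lesssim\epsilon'$. Taking $\epsilon'=K^{-C}\epsilon$ for a large enough $C$ yields the stated error and sample size. Each iteration of Eq. (4) uses one sample, one query and $\mathrm{poly}(d)$ operations, which gives the remaining claims. $\square$
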